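\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{rules}{Rule}

\newcommand{\score}{\mathit{score}}
\newcommand{\np}{\mbox{\rm NP}}
\newcommand{\cut}{\ \mid\ }

\title{A Short Proof That Sincere-Strategy Preference-Based Approval
Voting Resists Nineteen Types of Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sincere-strategy preference-based approval voting (SP-AV) is a voting
system of Brams and Sanver, to which Erd\'elyi, Nowak, and Rothe added
a rule that makes every vote admissible. The latter authors proved
that, in the unique-winner model, SP-AV is resistant to $19$ of the
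$22$ standard types of electoral control and vulnerable to the other
three.

We give a short, self-contained proof of this entire classification.
All $19$ resistances come from two elections built from one instance
of Independent Set. In the first election the vertices are candidates,
and in the second they are voters. The same elections show
susceptibility to all $22$ types. The only result we use without proof
is the $\np$-completeness of Independent Set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Groups of people and of software agents vote in order to reach joint
decisions. The outcome depends on their preferences, and also on who
may run, who may vote, and whether the election is held in stages. A
\emph{chair} who uses these choices to influence the outcome is said
to exert \emph{control}. Bartholdi, Tovey, and Trick~\cite{BTT} asked
how hard it is for the chair to make a given candidate win
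(\emph{constructive} control), and Hemaspaandra, Hemaspaandra, and
Rothe~\cite{HHR} asked how hard it is to keep a given candidate from
winning (\emph{destructive} control). With two further types due to
Faliszewski et al.~\cite{FHHR}, this work led to a standard list of
$22$ control types.

Erd\'elyi, Nowak, and Rothe~\cite{ENR} settled all $22$ cases for
SP-AV, their version of a system of Brams and Sanver~\cite{BS} in
which voters both rank and approve of candidates. They showed that
each type of control can change the outcome, that $19$ of the control
problems are $\np$-hard, and that three are solvable in polynomial
time; see also the survey~\cite{BEHHR}. Twenty resistances were later
established for fallback voting~\cite{EFRS} and for normalized range
voting~\cite{Men}.

The proof in~\cite{ENR} uses five constructions, which start from
Hitting Set, Restricted Hitting Set, and Exact Cover by Three-Sets.
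Four of them are adapted from~\cite{HHR}, and many cases are referred
to that paper for verification. Susceptibility is proved separately,
from two examples and three general theorems of~\cite{HHR}. We prove
the same theorem, with every case verified here, from two
constructions and one $\np$-complete problem.

Three observations shorten the proof. First, an $\np$-hard quantity
can be expressed as a difference of two scores without any weights.
If $e(U)$ counts the edges inside a vertex set~$U$, then the maximum
of $\|U\|-e(U)$ is the independence number of the graph, so one voter
per vertex and one per edge suffice to encode it. Second, constructive
control by deleting candidates needs no reduction of its own: it is
enough to give the favorite's rival more copies than the chair can
delete. These two observations yield $16$ resistances. Third, the
other three resistances can all be read off from one set of score
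formulas for a second election. Since the reductions replace one
unique winner by another, they also prove susceptibility.

Several ingredients come from earlier work.
Construction~\ref{con:one} simplifies
\cite[Construction~4.28]{HHR}. It keeps that construction's two main
candidates and four voter groups, as well as the idea of promoting a
chosen set of candidates through a tied subelection. Our preliminary
step of copying the graph takes the place of Restricted Hitting Set.
The formula for the independence number is the familiar deletion
argument (see, e.g.,~\cite[Chapter~3]{AS}), and the copies of a
candidate are clones in the sense of Tideman~\cite{Tid}. Graph
problems have been used before for candidate control~\cite{BU,CFNT}
and, with vertices as voters, for voter control~\cite{MP}.
Construction~\ref{con:two} takes from \cite[Thm.~4.46]{HHR} the idea
of bounding the size of a solution by a tie in the other subelection,
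but it does without the family of auxiliary candidates used there and
in~\cite{ENR}. For adding and for deleting voters in approval voting,
two separate short reductions from Set Cover are given by Bui et
al.~\cite{BCLN}. Finally, our three algorithms are in substance those
of~\cite{HHR,ENR}; we state their tests in a form that has a short
direct proof.

Section~\ref{sec:prelims} contains the definitions,
Section~\ref{sec:results} the theorem and its proof, and
Section~\ref{sec:conclusions} some closing remarks.

\section{Preliminaries}
\label{sec:prelims}

We work in the model of~\cite{ENR} throughout.

\subsection{Preference-Based Approval Voting}

An election $(C,V)$ has a finite set $C$ of candidates and a finite
collection $V$ of voters, whose votes are listed one by one. Each
voter ranks $C$ linearly and approves of an initial segment of this
ranking; that is, the voter's approval strategy is \emph{sincere}. We
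write a vote from best to worst, with a line after the approved
candidates. Thus the voter $a \cut b\ \ c\ \cdots$ approves of $a$
only and ranks $b$ second and $c$ third. Dots stand for the remaining
candidates, and a set stands for its members, in an arbitrary fixed
order. For $K \subseteq C$, the election $(K,V)$ is obtained by
restricting all rankings and approvals to~$K$. The following rule
applies to every election, including subelections and final stages.

\begin{rules}[Erd\'elyi, Nowak, and Rothe~\cite{ENR}]
\label{rule}
Suppose there are at least two candidates. A voter who approves of
none of them is counted as approving of just the highest-ranked one.
A voter who approves of all of them is counted as approving of all but
the lowest-ranked one.
\end{rules}

\begin{definition}
The \emph{score} of a candidate $y$ in an election, $\score(y)$, is the
number of voters who approve of $y$ after Rule~\ref{rule} has been
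applied. The \emph{SP-AV winners} are the candidates of maximum score.
\end{definition}

In particular, a lone candidate wins. We will use two immediate
consequences of Rule~\ref{rule}. A voter who approves only of his or
her top candidate in $C$ approves, in $(K,V)$ with $\|K\| \geq 2$, of
exactly the highest-ranked member of~$K$. And as long as the candidate
set is fixed, a voter's approvals do not depend on who else votes.

\subsection{Control Problems for Preference-Based Approval Voting}
\label{sec:problems}

There are eleven control scenarios. In each, an instance contains an
\emph{initial election} $(C,V)$ and a designated candidate $p \in C$.
Any limit $\ell \geq 0$ is also part of the instance, and the parts of
a partition may be empty.

\begin{description}
\item[Adding candidates (two scenarios).] The votes also cover a set
$D$ of spoiler candidates, disjoint from~$C$. The chair picks
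$D' \subseteq D$, and the final election is $(C \cup D',V)$. In the
\emph{limited} variant $\|D'\| \leq \ell$ is required, and in the
\emph{unlimited} variant it is not.

\item[Deleting candidates.] The chair removes at most $\ell$
candidates other than~$p$.

\item[Partition and run-off partition of candidates (four scenarios).]
The chair partitions $C$ into $C_1$ and~$C_2$. Without run-off, the
finalists are the survivors of $(C_1,V)$ and all members of~$C_2$.
With run-off, they are the survivors of $(C_1,V)$ and of $(C_2,V)$.
In model TP (ties promote), the \emph{survivors} of a subelection are
all its winners. In model TE (ties eliminate), only a unique winner
survives.

\item[Adding voters.] The chair adds at most $\ell$ voters from a
given pool.

\item[Deleting voters.] The chair removes at most $\ell$ voters.

\item[Partition of voters (two scenarios).] The chair partitions $V$
into $V_1$ and~$V_2$. The finalists are the survivors of $(C,V_1)$ and
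of $(C,V_2)$, in model TP or~TE.
\end{description}

After a partition, the final election is held among the finalists with
all voters of~$V$. The \emph{constructive} problem asks whether the
chair can make $p$ the unique winner of the final election. The
\emph{destructive} problem asks whether the chair can ensure that $p$
is not its unique winner. This gives $22$ control types.

\subsection{Immunity, Susceptibility, Vulnerability, and Resistance}

\begin{definition}[\cite{BTT,HHR}]
A voting system is \emph{susceptible} to a control type if, in some
instance, the chair's goal fails in the initial election but can be
reached by the control action. Otherwise it is \emph{immune}. A
susceptible system is \emph{vulnerable} if the control problem is
solvable in polynomial time, and \emph{resistant} if the control
problem is $\np$-hard.
\end{definition}

\section{Results for Sincere-Strategy Preference-Based Approval Voting}
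\label{sec:results}

\begin{theorem}[Erd\'elyi, Nowak, and Rothe~\cite{ENR}]
\label{thm:main}
SP-AV is vulnerable to destructive control by adding voters, by
deleting voters, and by partition of voters in model~TE. It is
resistant to the other $19$ control types of
Section~\ref{sec:problems}.
\end{theorem}

Table~\ref{tab:results} shows where each case is proved.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l||c|c|}
\hline
Control by & Constructive & Destructive \\
\hline\hline
Adding Candidates (limited, unlimited)
 & R (Thm.~\ref{thm:cand}) & R (Thm.~\ref{thm:cand}) \\ \hline
Deleting Candidates
 & R (Thm.~\ref{thm:ccdc}) & R (Thm.~\ref{thm:cand}) \\ \hline
Partition of Candidates (TE, TP)
 & R (Thm.~\ref{thm:cand}) & R (Thm.~\ref{thm:cand}) \\ \hline
Run-off Partition of Candidates (TE, TP)
 & R (Thm.~\ref{thm:cand}) & R (Thm.~\ref{thm:cand}) \\ \hline
Adding Voters
 & R (Thm.~\ref{thm:adddel}) & V (Thm.~\ref{thm:adddel}) \\ \hline
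Deleting Voters
 & R (Thm.~\ref{thm:adddel}) & V (Thm.~\ref{thm:adddel}) \\ \hline
Partition of Voters (TE)
 & R (Thm.~\ref{thm:ccte}) & V (Thm.~\ref{thm:dcte}) \\ \hline
Partition of Voters (TP)
 & R (Thm.~\ref{thm:tp}) & R (Thm.~\ref{thm:tp}) \\ \hline
\end{tabular}
\caption{\label{tab:results}Control in SP-AV (R: resistant,
V: vulnerable).}
\end{table}

All our reductions start from the following $\np$-complete
problem~\cite{GJ}.

\begin{description}
\setlength{\itemsep}{0pt}
\item[Name] Independent Set.
\item[Instance] A simple graph $G_0$ with $n_0$ vertices and an integer
$k_0$ with $1 \leq k_0 < n_0$.
\item[Question] Does $G_0$ have $k_0$ pairwise nonadjacent vertices?
\end{description}

Let $G=(B,E)$ consist of $t=n_0+2$ disjoint copies of~$G_0$, and let
$k=tk_0$. Write $n=\|B\|$ and $m=\|E\|$, let $\Delta$ be the maximum
degree of~$G$, and let $\alpha$ be the size of its largest independent
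set. Since $\Delta+3 \leq t$, and both $k$ and $n-k$ are at
least~$t$, we have
\begin{equation}
\label{eq:range}
\Delta+3 \;\leq\; k \;\leq\; n-3 .
\end{equation}
Moreover, $\alpha \geq k$ for a yes-instance and
$\alpha \leq k-t < k-1$ for a no-instance. We keep this notation from
now on. All elections below can be built from $(G,k)$ in polynomial
time.

\subsection{Susceptibility}
\label{sec:susc}

A control action that replaces the unique winner of the initial
election by a different unique winner shows susceptibility to both
constructive and destructive control in its scenario. We will give a
reduction to the constructive problem in each of the eleven scenarios.
Susceptibility to all $22$ types therefore follows if, for each
reduction and some yes-instance, the initial election has a unique
winner other than the designated candidate. We record this winner in
each proof. One yes-instance serves throughout: let $G_0$ be a
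triangle and $k_0=1$, so that $n=m=15$ and $k=5$.

\subsection{Candidate Control}

In the first election the vertices are candidates.

\begin{construction}
\label{con:one}
Let $C=B\cup\{c,w\}$ and $N=n+m+1$. The collection $V$ has four groups
of voters:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item for each vertex $b$, one voter \quad $b \cut w\ \cdots$;
\item for each edge $\{a,b\}$, with its ends in either order, one voter
\quad $a \cut b\ \ c\ \cdots$;
\item $N$ voters \quad $w \cut c\ \cdots$;
\item $N+k-1$ voters \quad $c \cut w\ \cdots$.
\end{enumerate}
\end{construction}

For $U \subseteq B$, let $e(U)$ be the number of edges with both ends
in~$U$. In $(C-U,V)$, candidate $w$ is approved of by group~3 and by
the group-1 voters of the vertices in~$U$. Candidate $c$ is approved
of by group~4 and by the group-2 voters of the edges inside~$U$.
Hence, in $(C-U,V)$,
\begin{equation}
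\label{eq:one}
\score(w)-\score(c) \;=\; \|U\|-e(U)-(k-1).
\end{equation}

\begin{lemma}
\label{lem:one}
The election of Construction~\ref{con:one} has the following
properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If $K \subseteq C$ contains exactly one of $c$ and~$w$, that
candidate is the unique winner of $(K,V)$.
\item The unique winner of $(C,V)$ is~$c$. If $m \geq n$, the same
holds for $(\{c,w\},V)$.
\item If $U$ is an independent set of size~$k$, then $w$ is the unique
winner of $(C-U,V)$.
\item For a no-instance, $c$ is the unique winner of $(K,V)$ whenever
$c \in K \subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lone candidate wins, so consider an election with at least two
candidates, including $c$ or~$w$. Groups 3 and~4 then approve of no
vertex, so each vertex scores at most $n+m<N$, while each of $c$ and
$w$ scores at least $N$ if present. Thus no vertex wins. This proves
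part~1 and shows that \eqref{eq:one} decides the election when both
$c$ and $w$ are present.

The right-hand side of~\eqref{eq:one} is negative for $U=\emptyset$,
and also for $U=B$ if $m \geq n$. It equals~$1$ for an independent set
of size~$k$. This proves parts 2 and~3. Removing from any set $U$ one
end of each edge inside it leaves an independent set, so
$\|U\|-e(U) \leq \alpha$. For a no-instance, \eqref{eq:one} is
therefore negative for every~$U$. Together with part~1, this proves
part~4.
\end{proof}

\begin{theorem}
\label{thm:cand}
SP-AV is resistant to constructive and destructive control by adding a
limited or an unlimited number of candidates and by partition and
run-off partition of candidates in models TE and~TP. It is also
resistant to destructive control by deleting candidates.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:one}, designating $w$ in the constructive
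cases and $c$ in the destructive cases. For adding candidates, start
with $\{c,w\}$ and let $B$ be the set of spoilers. Where a limit is
needed, let $\ell=n$. By Lemma~\ref{lem:one}(2), $c$ is the initial
unique winner for the instance of Section~\ref{sec:susc}.

For a no-instance, $c$ is the unique winner of every stage in which
$c$ takes part, by Lemma~\ref{lem:one}(4). None of these control types
allows $c$ to be deleted, so $c$ is the unique final winner whatever
the chair does.

For a yes-instance, let $U$ be an independent set of size~$k$. By
Lemma~\ref{lem:one}(3), adding $B-U$ or deleting $U$ makes $w$ the
unique winner. In the partition cases take $C_1=C-U$ and $C_2=U$. Then
$w$ is the only survivor of $(C_1,V)$ in either model. The finalists
thus include $w$ but not~$c$, and $w$ is the unique final winner by
Lemma~\ref{lem:one}(1).
\end{proof}

In the remaining case we only have to keep the chair from
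deleting~$c$.

\begin{theorem}
\label{thm:ccdc}
SP-AV is resistant to constructive control by deleting candidates.
\end{theorem}

\begin{proof}
In every ranking of Construction~\ref{con:one}, replace $c$ by the
block $c_0\ c_1\ \cdots\ c_n$, keeping the line directly after the top
candidate. Designate $w$ and let $\ell=n$. After any allowed deletion
some copy of $c$ remains. The first remaining copy receives exactly
the approvals that $c$ would receive, and the other copies receive
none. So Lemma~\ref{lem:one} applies with this copy in the role
of~$c$. Initially $c_0$ is the unique winner, and for a no-instance a
copy of $c$ always is. For a yes-instance, deleting an independent set
of size $k$ makes $w$ the unique winner.
\end{proof}

\subsection{Voter Control}

We begin with two facts about arbitrary elections. The first is a
reformulation of the test in \cite[proof of Thm.~4.21]{HHR}, and the
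second is observed in~\cite{ENR}.

\begin{lemma}
\label{lem:split}
Let $(C,V)$ be an election and $c,d \in C$. For $y \in C$, let $A_y$
be the set of voters who approve of $y$ in $(C,V)$ after
Rule~\ref{rule} has been applied.
\begin{enumerate}
\item There is a partition $(V_1,V_2)$ of $V$ such that $c$ is the
unique winner of neither $(C,V_1)$ nor $(C,V_2)$ if and only if
$\|A_c\| \leq \|A_a \cup A_b\|$ for some $a,b \in C-\{c\}$, where
$a=b$ is allowed.
\item Candidate $d$ is the unique winner of $(C,W)$ for some
$W \subseteq V$ if and only if $d$ is the unique winner of $(C,A_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, suppose that $a \neq c$ ties or beats $c$ in $(C,V_1)$ and
that $b \neq c$ does so in $(C,V_2)$. Then
\[
\|A_c\| \;\leq\; \|A_a \cap V_1\|+\|A_b \cap V_2\|
\;\leq\; \|A_a \cup A_b\| .
\]
Conversely, given the inequality, choose an injection
$f\colon A_c \to A_a \cup A_b$ that fixes each voter in
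$A_c \cap (A_a \cup A_b)$. Put $A_a$ into $V_1$ and $A_b-A_a$
into~$V_2$. Put each remaining $v \in A_c$ into the same part as
$f(v)$, and place all other voters arbitrarily. Now $f$ maps the
approvers of $c$ in $V_1$ to distinct approvers of $a$ in~$V_1$, and
those in $V_2$ to distinct approvers of $b$ in~$V_2$. So $c$ is the
unique winner of neither subelection.

For part~2, if $d$ is the unique winner of $(C,W)$, then for each
$y \neq d$ some voter approves of $d$ but not of~$y$. Hence $d$ is the
only candidate approved of by all voters in~$A_d$. For the converse,
take $W=A_d$.
\end{proof}

\begin{theorem}
\label{thm:tp}
In model TP, SP-AV is resistant to both constructive and destructive
control by partition of voters.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:one}, designating $w$ in the constructive
case and $c$ in the destructive case. The initial unique winner
is~$c$, with $N+k-1$ approvals. Any two other candidates together have
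at most $N+\Delta+1$ approvals, which is fewer by~\eqref{eq:range}. By
Lemma~\ref{lem:split}(1), $c$ is a finalist under every partition. For
a no-instance, $c$ is then the unique final winner by
Lemma~\ref{lem:one}(4).

For a yes-instance, let $U$ be an independent set of size~$k$. Let
$V_1$ consist of one voter from group~3 and the group-1 voters of the
vertices in $B-U$. The winners of $(C,V_1)$ are $w$ and the members of
$B-U$, with one approval each. All approvers of $c$ lie in
$V_2=V-V_1$, so $c$ is the unique winner of $(C,V_2)$. The set of
finalists is $C-U$, and $w$ is the unique final winner by
Lemma~\ref{lem:one}(3).
\end{proof}

The last three resistances come from the second election, in which
the vertices are voters.

\begin{construction}
\label{con:two}
Let $C=E\cup\{c,w,x\}$, and let $E_b$ be the set of edges at
vertex~$b$. The collection $V$ has four groups of voters:
\begin{enumerate}
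\setlength{\itemsep}{0pt}
\item for each vertex $b$, one voter \quad $c\ \ E_b \cut \cdots$;
\item $k-1$ voters \quad $w\ \ E \cut \cdots$;
\item two voters \quad $w \cut \cdots$;
\item $n-k$ voters \quad $x \cut c\ \cdots$.
\end{enumerate}
\end{construction}

Rule~\ref{rule} changes none of these votes over~$C$. We identify
group~1 with~$B$. Suppose that $W \subseteq V$ meets group~1 in the
set~$U$ and has $i$ voters from group~2 and $j$ voters from group~3.
Then in $(C,W)$,
\begin{equation}
\label{eq:two}
\score(c)=\|U\|, \qquad \score(w)=i+j, \qquad
\score(e)=i+\|U \cap e\| \quad (e \in E).
\end{equation}
If $W$ contains all of groups 1--3, then $c$ scores~$n$, while $w$ and
the edges score $k+1<n$ and $x$ scores at most $n-k$. In that case $c$
is the unique winner.

\begin{lemma}
\label{lem:two}
Let $W$, $U$, and $i$ be as above.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If $w$ is the unique winner of $(C,W)$, then $U$ is independent
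and $\|U\| \leq i+1$.
\item If $W$ consists of an independent set of size $k$ and all of
groups 2 and~3, then $w$ is the unique winner of $(C,W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part~1, $w$ scores at most $i+2$, so $c$ and every edge score at
most $i+1$. By~\eqref{eq:two}, $\|U\| \leq i+1$ and
$\|U \cap e\| \leq 1$ for every edge~$e$. In part~2, $w$ scores $k+1$
and every other candidate at most~$k$.
\end{proof}

\begin{theorem}
\label{thm:adddel}
For both adding voters and deleting voters, SP-AV is resistant to
constructive control and vulnerable to destructive control.
\end{theorem}

\begin{proof}
Both reductions use Construction~\ref{con:two} without group~4.

For adding voters, start with $k-2$ voters from group~2 and one from
group~3, so that $w$ is the initial unique winner. Let group~1 be the
pool, designate~$c$, and let $\ell=k$. After adding $U$ with
$\|U\| \leq k$, the scores in~\eqref{eq:two} are $\|U\|$, $k-1$, and
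$k-2+\|U \cap e\|$, and $x$ scores zero. So $c$ is the unique winner
exactly if $\|U\|=k$ and $U$ is independent.

For deleting voters, start with groups 1--3, so that $c$ is the
initial unique winner. Designate $w$ and let $\ell=n-k$. If $U$ is an
independent set of size~$k$, deleting $B-U$ succeeds by
Lemma~\ref{lem:two}(2). Conversely, a successful deletion leaves at
least $k$ voters of group~1, and they form an independent set by
Lemma~\ref{lem:two}(1).

Now consider any instance of destructive control, with designated
candidate~$p$. The chair succeeds exactly if some $d \neq p$ can be
made to tie or beat~$p$. Adding a voter who approves of $d$ but
not~$p$, or deleting one who approves of $p$ but not~$d$, increases
$\score(d)-\score(p)$ by one. No other addition or deletion increases
it. So it suffices to try each $d \neq p$, add (respectively, delete)
as many such voters as possible within the limit, and compare the two
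scores.
\end{proof}

\begin{theorem}
\label{thm:ccte}
In model TE, SP-AV is resistant to constructive control by partition
of voters.
\end{theorem}

\begin{proof}
Use all of Construction~\ref{con:two} and designate~$w$. The initial
unique winner is~$c$.

If $U$ is an independent set of size~$k$, let $V_1$ consist of $U$ and
groups 2 and~3. By Lemma~\ref{lem:two}(2), $w$ survives $(C,V_1)$. In
the other subelection, $c$ and $x$ both score $n-k \geq 3$ and all
other candidates score at most~$2$, so nobody survives. Thus $w$ is
the only finalist and wins.

Conversely, suppose that a partition $(V_1,V_2)$ makes $w$ the unique
final winner. Then $w$ is the unique winner of one subelection, say
$(C,V_1)$. Define $U$ and $i$ for $W=V_1$. By Lemma~\ref{lem:two}(1),
$U$ is independent and $\|U\| \leq i+1$. Assume that $\|U\|<k$. In
$(C,V_2)$, candidate $c$ scores $n-\|U\|>n-k$ and so beats~$x$. Also,
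$w$ and each edge score at most $(k-1-i)+2$ there, whereas
by~\eqref{eq:range},
\[
n-\|U\| \;\geq\; (k+3)-(i+1) \;>\; (k-1-i)+2 .
\]
So $c$ is the unique winner of $(C,V_2)$. In the final election
$(\{c,w\},V)$, groups 1 and~4 approve of~$c$, who beats $w$ by $2n-k$
to $k+1$. This contradiction shows that the independent set $U$ has
size at least~$k$.
\end{proof}

\begin{theorem}
\label{thm:dcte}
In model TE, SP-AV is vulnerable to destructive control by partition
of voters.
\end{theorem}

\begin{proof}
Susceptibility follows from the preceding reduction, as explained in
Section~\ref{sec:susc}. Let $(C,V)$ and a designated candidate $p$ be
given. We claim that a partition of $V$ succeeds exactly if
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $p$ is the unique winner of neither subelection, or
\item[(b)] some $d \neq p$ is the unique winner of a subelection, and
$p$ is not the unique winner of $(\{p,d\},V)$.
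\end{enumerate}
There are at most two finalists in model~TE. In case~(a), $p$ is not
one of them. In case~(b), either $p$ is not a finalist or the final
election is $(\{p,d\},V)$. So the partition succeeds in both cases.
Conversely, if it succeeds and (a) fails, then $p$ is a finalist but
not the only one, and the other finalist $d$ satisfies~(b).

By Lemma~\ref{lem:split}(1), we can decide whether some partition
satisfies~(a) by checking one inequality for each pair
$a,b \in C-\{p\}$. By Lemma~\ref{lem:split}(2), we can decide whether
some partition satisfies~(b) by evaluating $(C,A_d)$ and
$(\{p,d\},V)$ for each $d \neq p$. Both tests take polynomial time.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and Open Questions}
\label{sec:conclusions}

The $19$ resistances of SP-AV follow from the score formulas
\eqref{eq:one} and~\eqref{eq:two}. In Construction~\ref{con:one} and
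its variant with copies of~$c$, each voter approves of a single
candidate, so SP-AV and plurality choose the same winners in every
subelection. The proofs of Theorems~\ref{thm:cand}, \ref{thm:ccdc},
and~\ref{thm:tp} therefore also give the $16$ known resistances of
plurality~\cite{BTT,HHR,FHHR}.

Unless $\mathrm{P}=\np$, votes of this kind cannot yield the other
three resistances, since plurality is vulnerable to those control
types~\cite{BTT,HHR}. We leave open whether one election with more
general votes can handle all $19$ cases with an equally short
analysis. It would also be of interest to find proofs of this length
for fallback voting~\cite{EFRS} and normalized range
voting~\cite{Men}.

\end{document}
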